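# A Braking Threshold and a Fifth-Power Accuracy Law for Underactuated Marine Vessels in Forward Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar coordinate transformations (PCTs) treat the speed and course of an underactuated vessel as freely assignable while its surge speed stays positive. This paper determines when that freedom exists and what tracking costs when it does not. The vessel has diagonal inertia, more inertia in sway than in surge, monotone sway damping, no lift and unlimited actuators. The disturbances and the reference speed, acceleration and turn rate are bounded. A scalar differential equation defines a critical speed. If the least reference speed is above it, any accuracy is attainable with bounded hull acceleration. If it is below, the best worst-case position error under a large hull acceleration bound $A$ has exact order $A^{-5}$. The least course rate compatible with a small velocity error $\delta$ is then asymptotic to $K/\sqrt\delta$, with $K$ explicit. A surge margin above an explicit value changes these orders to $A^{-3}$ and $1/\delta$. The lower bounds hold for all inputs and initial states. They are matched by a state feedback started on the reference.

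## I. Introduction

A vessel driven by a surge force and a yaw moment cannot execute every planar motion. Tracking designs handle this in two ways. In the first, a vessel model generates the reference, which is then feasible by construction [3], [4]. In the second, only a position is prescribed. The error can then be made arbitrarily small if the sign of the surge speed is unrestricted [5], or the output can be moved to a point ahead of the pivot [6]. For path following, sufficient curvature conditions keep the sway bounded [7].

The PCT method of Li [1], [2] prescribes the total speed and the course. It is singular at zero surge speed. In [1], this singularity is avoided either by keeping the reference speed above an assumed sway bound, or by enforcing a surge margin with a control barrier function (CBF). The simulations there suggest that the speed condition is not necessary and that the margin is costly at low speed. The exact condition, and the best performance possible beyond it, are left open.

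Two earlier ideas are close to the present work. Pettersen and Krstić observed that their parking controller can bring a hull in broadside when it slows faster than the sway decays [8, Remark 4]. The same effect is shown here to limit every forward-moving controller. Also, approximating infeasible motions by oscillatory inputs is classical [9], [10], and its complexity has been estimated for driftless systems [11]. The controller below uses such oscillations. Those results do not cover the present problem, whose optimal rate is set by the drift and the state constraint.

For the vessel class of Section II, the contributions are as follows.

- An exact critical speed $u_*$ and an exact critical surge margin $u_c$ are found. The speed $u_*$ depends on how hard the reference can brake. It is positive for turning references even without disturbances.
- Matching lower and upper bounds are proved in the three regimes below. Here $u_m$ is the least reference speed, and the surge speed must exceed $u_0\in[0,u_m)$.

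| Regime | Least course rate at velocity error $\delta\to0$ | Least position error at hull acceleration $A\to\infty$ |
|---|---|---|
| (a) $u_0<u_c$ (possible iff $u_m>u_*$) | $O(1)$ | arbitrarily small at fixed $A$ |
| (b) $u_0>u_c$ | $\Theta(\delta^{-1})$ | $\Theta(A^{-3})$ |
| (c) $u_0=0$ and $u_m<u_*$ | $(K+o(1))\,\delta^{-1/2}$ | $\Theta(A^{-5})$ |

Section II states the problem and constructs the thresholds. Section III proves the lower bounds, and Section IV gives the matching controller. Section V evaluates the formulas for the vessel of [1], and Section VI concludes.

## II. Problem Statement

### A. Vessel Model

Let $\mathbf p$ be the position and $\psi$ the yaw angle, with body axes $\mathbf i=(\cos\psi,\sin\psi)$ and $\mathbf j=(-\sin\psi,\cos\psi)$. The model is

$$\dot{\mathbf p}=u\mathbf i+v\mathbf j,\qquad \dot\psi=r,\tag{1}$$

$$\dot u=f_u+b_u\tau_u+d_u,\qquad \dot v=-aur-\phi(v)+d_v,\qquad \dot r=f_r+b_r\tau_r+d_r.\tag{2}$$

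Here $b_u,b_r>0$, and $f_u,f_r$ are known locally Lipschitz functions of $(u,v,r)$. The inputs $\tau_u,\tau_r$ are locally integrable and otherwise unrestricted. The hull acceleration is

$$\ddot{\mathbf p}=(\dot u-vr)\,\mathbf i+\big[(1-a)ur-\phi(v)+d_v\big]\mathbf j.\tag{3}$$

*Assumption 1.* The inertia ratio $a=m_{11}/m_{22}$ lies in $(0,1)$. The damping $\phi$ is odd and $C^1$, with $\phi'>0$. The disturbances are measurable, with known bounds $|d_u|\le d_{uM}$, $|d_v|\le D$ and $|d_r|\le d_{rM}$, which may be zero.

This covers the model of [12], which is simulated in [1] with zero lift.

The reference obeys $\dot{\mathbf p}_d=U\mathbf T$, where $\mathbf T=(\cos\chi_d,\sin\chi_d)$. Write $\mathbf N=(-\sin\chi_d,\cos\chi_d)$ and $\mathbf e=\mathbf p-\mathbf p_d$.

*Assumption 2.* The functions $U$ and $\chi_d$ are Lipschitz, with
$$u_m\le U\le u_M,\qquad |\dot U|\le B,\qquad |\dot\chi_d|\le\Omega .$$
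The constants satisfy $0<u_m<u_M$, $B>0$ and $D<\phi(u_M)$. At least one of $D$ and $\Omega$ is positive.

Units are fixed, and statements about derivatives hold almost everywhere. Error terms $O(\cdot)$ and $o(\cdot)$ are uniform in time, reference and disturbance.

### B. The PCT and Its Remaining Coordinate

For $u>0$, define
$$V=\sqrt{u^2+v^2},\qquad \beta=\arctan(v/u),\qquad \chi=\psi+\beta,\qquad \omega=\dot\chi .$$
These are the total speed, sideslip, course and course rate, denoted $u_l,\psi_a,\psi_l,r_l$ in [1]. The reduced model in [1] contains no equation for the sideslip. The next lemma supplies one in which $\dot V$ does not appear. Put $n=1/(1-a)$, so that $an=n-1$.

*Lemma 1.* Along every solution with $u>0$,
$$\frac{d}{dt}\big(V^{n-1}v\big)=nV^{n-1}\big[d_v-\phi(v)-au\omega\big].\tag{4}$$

*Proof.* From $v=V\sin\beta$ we get $u\dot\beta=\dot v-v\dot V/V$. Substituting $r=\omega-\dot\beta$ into the sway equation gives
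$$(1-a)\dot v+av\dot V/V=d_v-\phi(v)-au\omega .$$
Multiply by $nV^{n-1}$. □

Normalize by the reference speed:
$$q=(V/U)^n,\qquad z=V^{n-1}v/U^n=q\sin\beta,\qquad u=Uq^{-a}\sqrt{q^2-z^2}.\tag{5}$$
Forward motion requires $|z|<q$.

If $|\dot{\mathbf e}|\le\delta\le u_m/2$, then $|V-U|\le\delta$ and $q=1+O(\delta)$. The course error $\tilde\chi=\chi-\chi_d$, taken on the branch nearest zero, is $O(\delta)$. Equation (4) becomes
$$\dot z=g(t,z)-an\omega\sqrt{q^2-z^2}+O(\delta),\qquad g(t,z)=\frac nU\big[d_v-\phi(Uz)-\dot Uz\big].\tag{6}$$

### C. The Critical Speed

For $|z|\le1$, let
$$P(U,z)=D-\phi(Uz)+a\Omega U\sqrt{1-z^2}.\tag{7}$$
This function is positive for $z\le0$ and strictly decreasing in $z\in[0,1]$. Since $P(u_M,1)<0$, the function $P(u_M,\cdot)$ has a unique zero $z_M\in(0,1)$. The corresponding steady sway speed is $v_s=u_Mz_M$.

*Definition 1.* Solve
$$B\,(U^nZ)'=-nU^{n-1}P(U,Z),\qquad Z(u_M)=z_M,\tag{8}$$
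for $Z(U)$ toward decreasing $U>0$. Let $(u_*,u_M]$ be the maximal interval on which $|Z|<1$. The number $u_*$ is the *critical speed*.

Thus $Z$ is the sine of the sideslip of a vessel that brakes at rate $B$ from its worst steady turn.

*Lemma 2.* On $(u_*,u_M]$, we have $Z>0$ and $(U^nZ)'\ge0$. Moreover $u_*>0$, $Z(U)\to1$ as $U\downarrow u_*$, and
$$D\le\phi(u_*)\le B+D,\qquad u_*<u_M^{\,a}v_s^{\,1-a}=\lim_{B\to\infty}u_*.\tag{9}$$

*Proof.* At any zero of $U\mapsto P(U,Z(U))$, we have $Z>0$ and $Z'=-nZ/U$. Hence $(UZ)'<0$ and $(U\sqrt{1-Z^2})'>0$ there, so this function has a positive derivative at each of its zeros. Its only zero is therefore $u_M$, and it is negative for $U<u_M$. This gives $Z>0$, and $(U^nZ)'>0$ for $U<u_M$.

Write (8) as $UZ'=-n(Z+P/B)$. For small $U$, we have $P\ge-\phi(UZ)\ge-BZ/2$, and so $UZ'\le-nZ/2$. If $u_*$ were zero, $Z$ would be unbounded. Thus $u_*>0$. Since $Z'$ is bounded near $u_*$, maximality gives $Z\to1$.

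The limit of $Z'$ at $u_*$ is nonpositive, so $-B\le P(u_*,1)\le0$. This is the first part of (9). Integrating (8) with $-\phi(u_M)\le P<0$ gives
$$0<u_M^{n-1}v_s-u_*^n\le u_M^n\phi(u_M)/B,$$
which proves the second part. □

Extend $Z$ by setting $Z=1$ on $(0,u_*]$. By (8) and (9),
$$B\,(U^nZ)'\ge-nU^{n-1}P(U,Z)\qquad\text{on }(0,u_M].\tag{10}$$
Define
$$u_c=\min_{u_m\le U\le u_M}U\sqrt{1-Z(U)^2},\qquad K=\frac{\sqrt{1-a}}{a}\cdot\frac{B+D-\phi(u_m)}{\sqrt{u_m}}.\tag{11}$$
Then $u_c>0$ exactly when $u_m>u_*$, and $K>0$ when $u_m<u_*$.

### D. Problem Formulation

Fix $u_0\in[0,u_m)$. The value $u_0=0$ requires only forward motion, while $u_0>0$ is a margin of the kind enforced by the CBF in [1]. The vessel *starts on the reference* if $\mathbf e=0$, $\psi=\chi_d$, $u=U$ and $v=r=0$ at $t=0$.

A causal controller is *admissible* if, from this start, the solution exists and satisfies $u>u_0$ for all $t\ge0$. This and the guarantees below must hold for every reference and disturbance allowed by Assumptions 1 and 2. Define:

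- $R(\delta)$ as the infimum of $\rho$ such that some admissible controller guarantees $|\mathbf e|\le\delta$, $|\dot{\mathbf e}|\le\delta$ and $|\omega|\le\rho$;
- $E(A)$ as the infimum of $\epsilon$ such that some admissible controller guarantees $|\mathbf e|\le\epsilon$ and $|\ddot{\mathbf p}|\le A$.

The problem is to determine $R$ and $E$ in regimes (a)–(c) of the Introduction. These regimes omit only two boundary cases: $u_0=u_c>0$, and $u_0=0$ with $u_m=u_*$.

## III. Controller-Independent Lower Bounds

The *test reference* has $\dot\chi_d\equiv-\Omega$ and is paired with the disturbance $d_v\equiv D$. Its speed runs through cycles of three phases: acceleration from $u_m$ to $u_M$ at rate $B$, a cruise at $u_M$, and braking to $u_m$ at rate $B$. Successive cruises last $1,2,3,\dots$ time units.

A solution is a *$(\delta,\rho)$-motion* on an interval if $u>0$, $|\dot{\mathbf e}|\le\delta$ and $|\omega|\le\rho$ there.

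### A. Away from the Singularity

When $\rho\delta$ is small, the inputs have almost no influence on $z$ inside $(-1,1)$.

*Lemma 3.* Fix $z_1\in(0,1)$, and consider any allowed reference and disturbance. Along a $(\delta,\rho)$-motion with $\delta$ small, there is an absolutely continuous $\zeta=z+O(\delta)$ such that, wherever $|\zeta|\le z_1$,
$$\frac{d}{dt}(U^n\zeta)=nU^{n-1}\Big[d_v-\phi(U\zeta)-aU\dot\chi_d\sqrt{1-\zeta^2}\Big]+O\big(\delta(1+\rho)\big).\tag{12}$$

*Proof.* Let $\Gamma$ be smooth and compactly supported, with $\Gamma(z)=\sqrt{1-z^2}$ for $|z|\le(1+z_1)/2$. Put $\zeta=z+an\tilde\chi\,\Gamma(z)$. Where $|\zeta|\le z_1$, we have $\sqrt{q^2-z^2}=\Gamma(z)+O(\delta)$ and $\dot z=O(1+\rho)$. The leading terms in $\omega$ cancel by (6), leaving
$$\dot\zeta=g(t,z)-an\dot\chi_d\Gamma(z)+O\big(\delta(1+\rho)\big).$$
Replacing $z$ by $\zeta$ costs $O(\delta)$ and gives (12). □

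*Lemma 4.* For every $\bar z\in(0,1)$ and $\epsilon>0$, there is $\kappa>0$ such that the following holds on all sufficiently late test cycles. Suppose a $(\delta,\rho)$-motion with $\delta(1+\rho)\le\kappa$ has $z\ge-\bar z$ at some instant of the acceleration phase. Then $z\ge Z(U)-\epsilon$ throughout the braking phase.

*Proof.* We may assume $\epsilon<\min_{[u_m,u_M]}Z$. Put $\epsilon_1=\epsilon u_m^n/4$. Apply Lemma 3 with $z_1>\max\{\bar z,\,1-\epsilon_1/u_M^n\}$, and let $y=U^n(\zeta-Z(U))$. On the test reference, (12) reads
$$\dot\zeta=\frac nU\big[P(U,\zeta)-\dot U\zeta\big]+O(\kappa).$$
Take $\kappa$ small enough for the three strict inequalities that follow.

During acceleration, $\dot\zeta>0$ wherever $-z_1\le\zeta\le0$. Hence $\zeta>-z_1$ from the given instant to the start of the cruise.

During the cruise, $\dot\zeta$ exceeds a positive constant wherever $\zeta\ge-z_1$ and $y\le-\epsilon_1$. A sufficiently long cruise therefore ends with $y\ge-\epsilon_1$.

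During braking, the band $-2\epsilon_1\le y\le-\epsilon_1$ lies in $0<\zeta\le z_1$. On this band, (10), (12) and the monotonicity of $P$ give
$$\dot y\ge nU^{n-1}\big[P(U,\zeta)-P(U,Z)\big]+O(\kappa)>0.$$
Thus $y\ge-\epsilon_1$ persists, and $z\ge Z-\epsilon/4-O(\delta)\ge Z-\epsilon$. □

### B. At the Singularity

Near $|z|=1$, the square root in (6) is more sensitive to speed variations. The next lemma bounds what a controller can gain from this.

*Lemma 5.* Let $u_m<u_*$ and $0<k<K$. There are $\ell\in(0,(u_*-u_m)/B)$ and $\bar z\in(0,1)$ such that, for small $\delta$, a $(\delta,k/\sqrt\delta)$-motion on a test cycle can do neither of the following:

1. keep $z\le-\bar z$ during the first $\ell$ time units;
2. keep $z\ge\bar z$ during the last $\ell$ time units.

*Proof.* Put $q_\pm=(1\pm\delta/u_m)^n$, so that $q_-\le q\le q_+$ and $|z|<q_+$. Define
$$M(z)=\tfrac12\Big(\sqrt{q_+^2-z^2}+\sqrt{\max\{q_-^2-z^2,0\}}\Big)>0.$$
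The quantity $\sqrt{q^2-z^2}$ lies between the two roots in this formula. Hence
$$\Big|\sqrt{q^2-z^2}-M(z)\Big|\le\tfrac12\sqrt{q_+^2-q_-^2}=(1+o(1))\sqrt{n\delta/u_m}.\tag{13}$$

At the end of a cycle,
$$g(t,1)=n\big[B+D-\phi(u_m)\big]/u_m=anK\sqrt{n/u_m}.$$
At its start, $g(t,-1)=n[B+D+\phi(u_m)]/u_m$, which is larger. Since $k<K$, equations (6) and (13) give constants $\gamma,\ell>0$ such that
$$\dot z+an\omega M(z)\ge\gamma$$
in either situation, whenever $\bar z$ is close enough to $1$ and $\delta$ is small. We may take $\ell<(u_*-u_m)/B$.

Let $\Phi(z)=\int_0^z dx/M(x)$. In either situation $M(z)\le\sqrt{q_+^2-\bar z^2}$. For $\bar z$ close to $1$ and $\delta$ small, it follows that
$$\frac{d}{dt}\big[\Phi(z)+an\tilde\chi\big]\ge\frac{\gamma}{M(z)}-an\Omega\ge1.$$
Since $M(z)\ge\frac12\sqrt{q_+^2-z^2}$, the function $\Phi$ varies by at most $2\arccos(\bar z/q_+)$ on each of $[\bar z,q_+)$ and $(-q_+,-\bar z]$. Integration gives
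$$\ell\le2\arccos(\bar z/q_+)+O(\delta).$$
This is false for small $\delta$ once $2\arccos\bar z<\ell$. □

*Theorem 1.* Under Assumptions 1 and 2, consider the test reference and any solution with $u>u_0$ for all large $t$. The initial state and inputs are arbitrary. There are constants $c_1,c_2>0$ such that the following hold for all small $\delta$ and large $A$, uniformly over these solutions.

1. If eventually $|\dot{\mathbf e}|\le\delta$ and $|\omega|\le\rho$, then $\rho\ge c_1/\delta$ in regime (b), and $\rho\ge(K-o(1))/\sqrt\delta$ in regime (c).
2. If eventually $|\ddot{\mathbf p}|\le A$, then $\limsup_{t\to\infty}|\mathbf e|$ is at least $c_2A^{-3}$ in regime (b), and at least $c_2A^{-5}$ in regime (c).

*Proof.* In regime (b), the constraint $u>u_0>0$ and (5) give
$$|z|\le\sqrt{1-u_0^2/U^2}+O(\delta).$$
In particular, $|z|\le\bar z$ for a fixed $\bar z<1$. Since $u_c<u_0$, there are $U_1\in[u_m,u_M]$ and $\epsilon>0$ with $Z(U_1)-2\epsilon>\sqrt{1-u_0^2/U_1^2}$. If $\delta(1+\rho)\le\kappa$, Lemma 4 contradicts the displayed bound when the reference brakes through $U_1$. Thus $\rho\ge\kappa/(2\delta)$ for small $\delta$.

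In regime (c), suppose $\rho\le k/\sqrt\delta$ with $0<k<K$ fixed. By Lemma 5, $z>-\bar z$ at some instant of every late acceleration phase. Since $\delta(1+\rho)\to0$, Lemma 4 applies with $\epsilon=1-\bar z$. It gives $z\ge\bar z$ while the reference brakes from $u_*$ to $u_m$. This contradicts Lemma 5 and proves part 1.

For part 2, take $A\ge B+u_M\Omega$, so that eventually $|\ddot{\mathbf e}|\le2A$. If eventually $|\mathbf e|\le\epsilon$, Taylor's formula gives $|\dot{\mathbf e}|\le2\epsilon/s+As$ for every $s>0$. Minimizing over $s$ yields Landau's inequality,
$$|\dot{\mathbf e}|\le\delta:=\sqrt{8A\epsilon}.$$
When $\delta\le u_m/2$, we also have $|\omega|\le|\ddot{\mathbf p}|/V\le\rho:=2A/u_m$.

For $\epsilon=c_2A^{-3}$, this gives $\rho\delta=2\sqrt{8c_2}/u_m$. For $\epsilon=c_2A^{-5}$, it gives $\rho\sqrt\delta=2(8c_2)^{1/4}/u_m$. If $c_2$ is small, these contradict part 1 in regimes (b) and (c), respectively. □

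*Remark 1.* Suppose the four errors $p_e,\psi_{le},u_{le},e_{r_l}$ of [1] are small, with the gains fixed. Then $|\dot{\mathbf e}|$ is small by [1, (10), (11)]. Also $\omega$ is bounded by [1, (20)], because the azimuth rate is at most $|\dot{\mathbf e}|/p_e$ and enters multiplied by $1-e^{-c_\psi p_e}$. In regimes (b) and (c), no inputs can therefore make the residual set of [1, Theorem 1] arbitrarily small while keeping $u>u_0$. This holds even for $D=0$.

*Remark 2.* The corners of the test speed are not the cause. The right side of (12) does not contain $\dot U$, so rounding them adds only a uniformly small error in Lemma 4. The intervals in Lemma 5 can be placed on the linear ramps. Any constant below $K$ is thus also forced by a smooth reference.

## IV. A Matching Tracking Controller

### A. Controller Design

By (4), oscillating speed and course rate in phase produces a mean effect through the product $u\omega$. The controller directs this effect against the sideslip.

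Let $h$ be a smooth 1-periodic function with zero mean, $|h|\le1$ and $h(0)=0$. Let $H$ and $H_2$ be its successive zero-mean primitives, so that $|H|\le1$. Write $\langle\cdot\rangle$ for the mean over a period.

Fix $k>0$ and $0<\eta\le\min\{1/2,\,1/(4u_M)\}$. Take $\rho=k/\delta$ or $\rho=k/\sqrt\delta$, and let $\mu=\eta\delta/\rho$. With $h,h',H,H_2$ evaluated at $t/\mu$, define the velocity and acceleration commands
$$\mathbf w=\dot{\mathbf p}_d-\mathbf e/\delta+\delta\,(h\mathbf T+\eta UzH\mathbf N),\tag{14}$$
$$\boldsymbol\alpha=\rho\,(\eta^{-1}h'\mathbf T+Uzh\mathbf N)-\boldsymbol\sigma,\qquad \boldsymbol\sigma=(\dot{\mathbf p}-\mathbf w)/\delta^2.\tag{15}$$
The control law is
$$b_u\tau_u=\boldsymbol\alpha\cdot\mathbf i+vr-f_u,\qquad b_r\tau_r=\lambda(r_c-r)-f_r,\qquad r_c=n\,\boldsymbol\alpha\cdot\mathbf j/u.\tag{16}$$
It uses only the time, the state, and the current reference position and velocity. Constants below may depend on $k,\eta,h$, but not on $\delta$ or $\lambda$ unless indicated.

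*Lemma 6.* For small $\delta$ there is a gain $\lambda$ such that the solution starting on the reference exists as long as $u>\delta$. During that time,
$$\ddot{\mathbf p}=\rho\,(\eta^{-1}h'\mathbf T+Uzh\mathbf N)+O(1),\qquad \omega=\rho zh+O(1),\tag{17}$$
$$\mathbf e=O(\delta^2/\rho),\qquad |\dot{\mathbf e}|\le(1+2\eta u_M)\delta,\qquad q=1+n\delta h/U+o(\delta).\tag{18}$$

*Proof.* Initially $\dot{\mathbf e}=\boldsymbol\sigma=0$ and $r=r_c=0$. Work on the maximal interval on which
$$u>\delta,\qquad |\dot{\mathbf e}|<2\delta,\qquad |\boldsymbol\sigma|<1/\delta,\qquad |r-r_c|<1.$$
We show that the last three inequalities hold there with a margin.

By (3) and (16), $\ddot{\mathbf p}=\boldsymbol\alpha+O(1)=O(1/\delta)$. Hence $\omega$ and $\dot z$ are $O(1/\delta)$. Differentiating (14) gives
$$\dot{\mathbf w}=\rho\,(\eta^{-1}h'\mathbf T+Uzh\mathbf N)+O(1).$$
Therefore $\delta^2\dot{\boldsymbol\sigma}=-\boldsymbol\sigma+O(1)$, and so $\boldsymbol\sigma=O(1)$. This proves the first formula in (17). The second follows from $\omega=\det(\dot{\mathbf p},\ddot{\mathbf p})/V^2$, since $\dot{\mathbf p}=U\mathbf T+O(\delta)$ and $\rho\delta=O(1)$. In particular, $\dot z=O(\rho)$.

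Put $\boldsymbol\xi=\mu\delta\,(H\mathbf T+\eta UzH_2\mathbf N)$. Then $\dot{\boldsymbol\xi}=\delta\,(h\mathbf T+\eta UzH\mathbf N)+O(\delta^2)$. Since $\delta^2=O(\mu)$, equation (14) yields
$$\frac{d}{dt}(\mathbf e-\boldsymbol\xi)=-(\mathbf e-\boldsymbol\xi)/\delta+O(\mu).$$
Thus $\mathbf e=O(\mu\delta)$ and $\dot{\mathbf e}=\delta\,(h\mathbf T+\eta UzH\mathbf N)+O(\mu)$. As $\mu=o(\delta)$, this gives (18), and in particular $|\dot{\mathbf e}|\le3\delta/2$.

Finally, $r_c$ is a smooth function of $(t,\mathbf e,U,\chi_d,\psi,u,v)$. On the interval considered, $r_c$, its partial derivatives and the rates of these variables are bounded independently of $\lambda$. So $|\dot r_c|\le C_\delta$ for a constant depending on $\delta$. The choice $\lambda=2(C_\delta+d_{rM})$ gives $|r-r_c|\le1/2$. The state cannot escape in finite time, so the interval can end only when $u$ reaches $\delta$. □

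### B. Surge Speed Positivity

*Lemma 7.* For small $\delta$, the controller (16) is admissible with the following choices.

- In regime (a): $h\equiv0$ and $\rho=1/\delta$.
- In regime (b): any $h\not\equiv0$, and $\rho=k/\delta$ with $k$ large.
- In regime (c): $\rho=k/\sqrt\delta$, provided $k\sqrt2\,\langle h\sqrt{1+\eta+h}\rangle>K$.

*Proof.* By Lemma 6, it suffices to show that $u>\max\{u_0,2\delta\}$ while (17) and (18) hold. The estimates used below are unchanged when $z,\omega,\tilde\chi,\dot\chi_d,d_v$ all change sign. It is therefore enough to bound $z$ from above.

*Regime (a).* Here $\omega=O(1)$. Since $u_0<u_c$, we can choose $\epsilon>0$ with
$$Z+2\epsilon U^{-n}<\sqrt{1-u_0^2/U^2}\qquad\text{on }[u_m,u_M].$$
Apply Lemma 3 with $z_1=\max(Z+\epsilon U^{-n})$, and let $y=U^n(\zeta-Z(U))$. Then $y(0)<0$.

The bracket in (12) is at most $P(U,\zeta)$. Also $(U^nZ)'\ge0$ and $\dot U\ge-B$. On the band $\epsilon/2\le y\le\epsilon$, equation (8) thus gives
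$$\dot y\le nU^{n-1}\big[P(U,\zeta)-P(U,Z)\big]+O(\delta)<0.$$
Hence $|z|\le Z+\epsilon U^{-n}+O(\delta)$. By (5), $u-u_0$ exceeds a positive constant.

*Regime (b).* Choose $\theta_0\in(0,\pi/2)$ with $u_m\cos\theta_0>u_0$, and let $\theta=\arcsin z+an\tilde\chi$. While $|\theta|\le\theta_0$, equation (18) gives
$$\sqrt{\frac{q^2-z^2}{1-z^2}}=1+\frac{n\delta h}{U(1-z^2)}+o(\delta).$$
Together with (6) and (17), this yields
$$\dot\theta=\frac{g(t,z)}{\sqrt{1-z^2}}-an\dot\chi_d-\frac{an^2k\,z\,h^2}{U(1-z^2)}+o(1).\tag{19}$$
For small $\delta$, the sum of the first two terms is bounded by a constant $C_0$ independent of $k$. Choose $k$ so that $an^2k\langle h^2\rangle\sin\theta_0>u_MC_0$.

Suppose $|\theta|$ first reaches $\theta_0$ at time $t_1$, say with $\theta(t_1)=\theta_0$. Since $\theta(0)=0$ and $\dot\theta=O(1)$, we have $t_1>\mu$ and $z=\sin\theta_0+o(1)$ on $[t_1-\mu,t_1]$. Integrating (19) over this period gives $\theta(t_1)<\theta(t_1-\mu)$, a contradiction. Hence $u\ge u_m\cos\theta_0-O(\delta)$.

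*Regime (c).* Let $y=U(1-z)/(n\delta)$, so that $y(0)>2$. Where $1\le y\le2$, equation (18) gives
$$q^2-z^2=\frac{2n\delta}{U}\big(y+h+o(1)\big).$$
Equations (6) and (17) then yield
$$\delta\dot y=\phi(U)+\dot U-d_v+ak\sqrt{2nU}\;h\sqrt{y+h}+o(1).\tag{20}$$
In this band, $y$ changes by $O(\mu/\delta)=o(1)$ over one period.

Suppose $y$ first reaches $1+\eta$ at time $t_1$. Then $t_1>\mu$, and on $[t_1-\mu,t_1]$ we have $y=1+\eta+o(1)$ and $U=U(t_1)+o(1)$. Moreover,
$$\phi(U)+\dot U-d_v\ge\phi(u_m)-B-D=-aK\sqrt{nu_m}.$$
The mean of (20) over this period is therefore at least
$$a\sqrt{nu_m}\,\Big(k\sqrt2\,\big\langle h\sqrt{1+\eta+h}\big\rangle-K\Big)-o(1)>0.$$
This gives $y(t_1)>y(t_1-\mu)$, a contradiction.

It follows that $|z|<1-n\delta(1+\eta)/U$, and so $q-|z|\ge n\delta(\eta-o(1))/U$. By (5), $u\ge c\sqrt\delta>2\delta$ for a constant $c>0$. □

*Theorem 2.* Under Assumptions 1 and 2, the following hold as $\delta\to0$ and $A\to\infty$.

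- **(a)** If $0\le u_0<u_c$, then $R(\delta)=O(1)$, and $E(A)=0$ for all large $A$.
- **(b)** If $u_c<u_0<u_m$, then $R(\delta)=\Theta(\delta^{-1})$ and $E(A)=\Theta(A^{-3})$.
- **(c)** If $u_0=0$ and $u_m<u_*$, then $E(A)=\Theta(A^{-5})$ and
$$\lim_{\delta\to0}\sqrt\delta\,R(\delta)=\frac{\sqrt{1-a}}{a}\cdot\frac{B+D-\phi(u_m)}{\sqrt{u_m}}.$$

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use Lemmas 6 and 7.

In regime (a), $\ddot{\mathbf p}$ and $\omega$ are $O(1)$, while $\mathbf e$ and $\dot{\mathbf e}$ tend to zero with $\delta$.

In the other regimes, $\ddot{\mathbf p}$ and $\omega$ are $O(\rho)$, $|\dot{\mathbf e}|\le2\delta$ and $\mathbf e=O(\delta^2/\rho)$. The position error is thus $O(\rho^{-3})$ for $\rho=k/\delta$, and $O(\rho^{-5})$ for $\rho=k/\sqrt\delta$. This proves all the stated orders.

For the constant in regime (c), equations (17) and (18) give
$$R\big((1+2\eta u_M)\delta\big)\le k/\sqrt\delta+O(1).$$
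As $h$ approaches a square wave with values $\pm1$ and $\eta\to0$, we have $\sqrt2\,\langle h\sqrt{1+\eta+h}\rangle\to1$. Every $k>K$ is therefore allowed in Lemma 7, with $\eta$ arbitrarily small. Hence $\limsup\sqrt\delta\,R(\delta)\le K$. □

*Remark 3.* The two laws differ because of the polar singularity. At fixed $z$, a speed variation of size $\delta$ changes $u$ by order $\delta$ away from $u=0$, but by order $\sqrt\delta$ next to it. When $u_m<u_*$, the optimal rate requires approaching the singularity, and every fixed CBF margin loses two powers of $A$.

*Remark 4.* The inputs (16) are not bounded uniformly in $\delta$. Their purpose is to show that Theorem 1 is sharp. The lower bounds remain valid under any additional actuator limits.

## V. Numerical Examples

This section evaluates the formulas and involves no simulation.

For $a=1/2$, $\phi(v)=bv$ and $\Omega=0$, the solution of (8) is
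$$U^2Z=\frac Db\Big[U+\frac{B}{2b}\big(1-e^{-2b(u_M-U)/B}\big)\Big].$$
Hence $u_*\to\big(D+\sqrt{D^2+2BD}\big)/(2b)$ as $u_M\to\infty$. This exceeds the steady drift speed $D/b$ for every $B>0$.

For the vessel of [1], with all damping terms taken as dissipative as in [12],
$$a\approx0.6745,\qquad \phi(v)\approx0.8263\,(v+0.2|v|v+0.1v^3).$$
With $u_M=10$ m/s and $\Omega=0.05$ rad/s, Lemma 2 gives the following speeds in m/s.

| $D$ (m/s²) | $v_s$ | $u_*$ for $B=1$ m/s² | $u_*$ as $B\to\infty$ |
|---|---|---|---|
| 0 | 0.37 | in $(0,\,0.95]$ | 3.43 |
| 2.923 | 2.11 | in $[1.97,\,2.35]$ | 6.03 |

The second row uses the disturbance bound of [1]. The threshold of 1.4902 m/s reported there lies below $u_*$ for every $B$, so it does not cover all disturbances within that bound. This does not conflict with the simulations in [1], which use zero-mean noise and constant reference speeds.

For that row with $u_m=1.8$ m/s and $B=1$ m/s², equation (11) gives $K\approx0.89$ in SI units. At a velocity tolerance of 0.01 m/s, the leading term of the required course rate is about 8.9 rad/s, although the reference turns at only 0.05 rad/s.

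## VI. Conclusion

For vessels satisfying Assumption 1, the sideslip omitted from the reduced PCT model sets an exact speed threshold that depends on braking. Above it, arbitrarily accurate forward tracking needs only bounded hull acceleration. Below it, the optimal position error follows a fifth-power law, which a fixed surge margin turns into a cubic law.

The two boundary cases, vessels with nonzero lift, and matching controllers for arbitrary initial states remain open.
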